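# A Note on the Limits of Negative Cycle Tests for the Online Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online shortest path instance with reset can be unbounded even though no cycle has negative expected cost. This note determines how much of the network must be seen around a cycle to expose such instances. Suppose that the cost of each arc varies within an interval of length one, and that some recurrent class has average cost at most $-\varepsilon$. We consider all tests that examine one closed walk at a time, view separately the network within $r$ arcs of each of its nodes, and never raise a false alarm on a network of any size. For every fixed $0<\varepsilon<1$, the least radius that detects all such instances on $n$ nodes is $(1+o(1))\ln n/I(\varepsilon)$, where $I(\varepsilon)=2\varepsilon^2+O(\varepsilon^4)$ is explicit. The examples attaining this constant have correlated arcs, but the order $\varepsilon^{-2}\log n$ is also necessary for independent arcs when $\varepsilon$ is small and $n\ge\varepsilon^{-8}$. An asymptotically optimal test looks for a negative cycle of adaptive trips with fixed endpoints. We show that the trip length it requires is $\Theta(\varepsilon^{-2}\log(1+\varepsilon n))$, uniformly for large $n$ and small $\varepsilon$.

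**Keywords:** online routing; recourse; negative cycles; recurrent classes; value iteration; lower bounds

## 1 Introduction

In the online shortest path (OSP) problem, a traveler learns the costs of the arcs leaving a node upon arriving there, and chooses the next arc with that knowledge [9, 10]. If costs can be negative, it may pay to travel forever. In a deterministic network, this is always witnessed by a negative cycle. Provan [9] showed that two natural versions of this criterion fail for the OSP problem, and Boyles and Rambha [3] obtained an exact criterion by replacing cycles with recurrent classes of a Markov chain. In this note, we ask how much of the cycle criterion can be recovered, and we answer with matching upper and lower bounds.

Let $G=(N,A)$ be a directed graph, possibly with self-loops, in which every node has a path to a destination $v$. Each node $i$ has a finite set $\Theta_i$ of *node-states*. State $\theta$ occurs with probability $p^\theta>0$ and assigns a cost $c_{ij}^\theta$ to each arc in the forward star of $i$. A fresh state is drawn independently at every arrival, which is the reset assumption. The arcs of one forward star may be correlated; when they are not, we say that the arcs are *independent*. Throughout, costs are scaled so that **the largest and smallest costs of any one arc differ by at most 1**. Their expected values are unrestricted.

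A policy $\pi(i,\theta)$ selects a next node in each node-state, and so induces a Markov chain on the nodes. Let $g$ be the least average cost per stage of a recurrent class of any policy, with $g=+\infty$ if there is none. (We omit the absorbing dummy node of [3], whose class is not counted.) Following [3], an instance is *unbounded* if $g<0$ and *bounded* otherwise. For $0<\varepsilon<1$, we call it *$\varepsilon$-unbounded* if $g\le-\varepsilon$.

Provan's example, as presented in [3], suggests how cycles might be repaired. Before scaling, arc $(1,2)$ costs 3, and arcs $(3,1)$ and $(4,1)$ cost 2. Arcs $(2,3)$ and $(2,4)$ independently cost $0$ or $-7$ with equal probability, and a further arc leads from node 2 to the destination. Both cycles have expected cost $3/2$. However, a traveler who must get from node 2 to node 1 can take the cheaper of two routes, at an expected cost of $-13/4$. This trip and the arc $(1,2)$ form a cycle of cost $-1/4$.

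More generally, a *$T$-trip* from $i$ to $j$ is an adaptive strategy that starts at $i$, traverses between 1 and $T$ arcs, and stops at $j$ with probability one. The decision to stop at a node may not depend on the node-state just drawn there. Let $D_T(i,j)$ be the least expected cost of such a trip. The *trip test with horizon $T$* searches for a negative cycle in the deterministic network on $N$ with arc lengths $D_T(i,j)$. For $T=1$, this is Provan's test on expected costs.

Our lower bounds apply to a much larger family of tests. The *view of radius $r$* from node $i$ consists of the forward stars, with their joint cost distributions, of all nodes within $r-1$ arcs of $i$. A *cycle test of radius $r$* is any rule that decides whether to flag a closed walk from the sequence of views from its nodes. Each view is given separately and up to isomorphism, with the next $r$ arcs of the periodically repeated walk marked. (The views must be kept separate because a single closed walk can visit every node.) A test is *sound* if it flags no closed walk in any bounded instance, of any size. It *detects* an instance if it flags some closed walk in it.

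The trip test with horizon $T$ is a cycle test of radius $T$. It flags a closed walk that can be cut into segments of at most $T$ arcs whose $D_T$ values have a negative sum.

Let $r^*(n,\varepsilon)$ be the least radius of a sound cycle test that detects every $\varepsilon$-unbounded instance with at most $n$ nodes. Let $T^*(n,\varepsilon)$ be the least horizon at which the trip test does so. Define

$$I(\varepsilon)=\min_{\varepsilon\le p\le1}\mathrm{KL}(p-\varepsilon\,\|\,p),\qquad \mathrm{KL}(q\,\|\,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$

This function gives the sharp form of Pinsker's inequality [6]. It satisfies $I(\varepsilon)\ge2\varepsilon^2$ and $I(\varepsilon)=2\varepsilon^2+O(\varepsilon^4)$. Our main result is that, for every fixed $0<\varepsilon<1$,

$$\lim_{n\to\infty}\frac{r^*(n,\varepsilon)}{\ln n}=\lim_{n\to\infty}\frac{T^*(n,\varepsilon)}{\ln n}=\frac1{I(\varepsilon)}. \tag{1}$$

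Thus, a recurrent class with a fixed negative average cost can always be replaced by a negative cycle of logarithmically short trips, and no sound cycle test can use an asymptotically smaller radius. The lower bound in (1) uses correlated arcs. With independent arcs, we show that radius $\Omega(\varepsilon^{-2}\log n)$ is still necessary for $\varepsilon\le1/15$ and $n\ge\varepsilon^{-8}$. We also show that, uniformly for $n\ge320$ and $\varepsilon\le1/48$,

$$T^*(n,\varepsilon)=\Theta\!\left(\varepsilon^{-2}\ln(1+\varepsilon n)\right), \tag{2}$$

where the lower bound again needs only independent arcs.

The closest earlier results are Provan's example and the criterion of [3]; we know of no earlier bounds on the radius or the horizon. Several of our tools come from other areas. The idea that a random process can be steered cheaply into a not too unlikely event underlies concentration of measure [8], and Etesami et al. [5] give an online version with $O(\sqrt{T\log m})$ interventions in $T$ steps for an event of probability about $1/m$. Proposition 3 is a routing counterpart, proved with the exponential potential used in prediction with expert advice [4]. The gadgets in Section 4.1 adapt the random-loss lower bounds of that subject, and the unfolding argument follows the use of covering graphs in distributed computing [1].

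## 2 Characterizing trips

We first show that the trip test is sound, and then bound the price of fixing the endpoint of a trip before departure. For a vector of labels $L$ with entries in $\mathbb R\cup\{+\infty\}$, let

$$(BL)_i=\sum_{\theta\in\Theta_i}p^\theta\min_{j:(i,j)\in A}\{c_{ij}^\theta+L_j\}$$

denote one step of value iteration, where an empty minimum is $+\infty$.

It is convenient to allow trips that may stop anywhere in a nonempty set $S$. Let $V_0^S$ equal $0$ on $S$ and $+\infty$ elsewhere. By dynamic programming, the least expected cost $D_T(i,S)$ of a $T$-trip from $i$ to $S$ is given by

$$V_k^S=\min\{V_0^S,\,BV_{k-1}^S\},\qquad D_T(i,S)=(BV_{T-1}^S)_i. \tag{3}$$

We write $V_k^j$ when $S=\{j\}$.

The following fact is standard. It is the optimality equation for a finite communicating average cost Markov decision process [2, Chapter 4], averaged over the node-states.

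**Proposition 1.** *For each strongly connected component $K$ of $G$ that contains an arc, there are a number $g_K$ and finite labels $H_i$ such that*

$$g_K+H_i=\sum_{\theta\in\Theta_i}p^\theta\min_{j\in K:(i,j)\in A}\{c_{ij}^\theta+H_j\}\qquad\forall\, i\in K. \tag{4}$$

Averaging (4) against an occupancy distribution shows that every recurrent class in $K$ has average cost at least $g_K$. Equality holds for the classes of a policy that attains the minima in (4). Hence $g=\min_K g_K$.

**Proposition 2.** *If the lengths $D_T(i,j)$ have a negative cycle, the instance is unbounded.*

*Proof.* Choose an optimal trip for each arc of the cycle. Every node visited by these trips with positive probability lies on a closed walk through the nodes of the cycle, so the trips stay in one component $K$. By (4), a trip from $i$ to $j$ with a random number $\tau$ of arcs has expected cost at least $H_i-H_j+g_K\,\mathbb E\tau$. The labels cancel around the cycle, and therefore $g_K<0$. ■

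For the converse, we need a moment bound. For $\beta>0$, define

$$\psi(\beta)=\max_{0\le p\le1}\left\{\beta p+\ln(1-p+pe^{-\beta})\right\}.$$

Then $0\le\psi(\beta)\le\beta^2/8$ by Hoeffding's lemma [7]. Suppose a random variable $Z$ takes values in an interval of length one. Shifting the interval to $[0,1]$ and using convexity of the exponential gives

$$\mathbb E\,e^{-\beta Z}\le e^{-\beta\,\mathbb EZ+\psi(\beta)}. \tag{5}$$

**Proposition 3.** *For every node $i$, nonempty set $S$, horizon $T$, and $\beta>0$,*

$$\min_{j\in S}D_T(i,j)\le D_T(i,S)+\frac{\ln|S|+T\psi(\beta)}{\beta}.$$

*Proof.* For a family $X=(X^j)_{j\in S}$ of label vectors, define the soft minimum

$$\sigma(X)_i=-\frac1\beta\ln\sum_{j\in S}e^{-\beta X_i^j},$$

with the conventions $e^{-\infty}=0$ and $\ln0=-\infty$. Write $BX$ for the family $(BX^j)_{j\in S}$. We claim that

$$B\sigma(X)\ge\sigma(BX)-\psi(\beta)/\beta. \tag{6}$$

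Fix $i$ and let $Z_j^\theta=\min_{k:(i,k)\in A}\{c_{ik}^\theta+X_k^j\}$, so that $\mathbb EZ_j=(BX^j)_i$. No arc cost changes by more than 1 between two node-states. Hence $Z_j$ is either identically $+\infty$ or confined to an interval of length one. For every arc $(i,k)$,

$$c_{ik}^\theta+\sigma(X)_k=-\frac1\beta\ln\sum_{j\in S}e^{-\beta(c_{ik}^\theta+X_k^j)}\ge-\frac1\beta\ln\sum_{j\in S}e^{-\beta Z_j^\theta}.$$

Minimizing over $k$ and taking expectations,

$$\begin{aligned}(B\sigma(X))_i&\ge-\frac1\beta\ln\sum_{j\in S}\mathbb E\,e^{-\beta Z_j}&&\text{[by Jensen's inequality]}\\&\ge\sigma(BX)_i-\psi(\beta)/\beta&&\text{[using (5)]}\end{aligned}$$

which proves (6).

Now let $V_k=(V_k^j)_{j\in S}$. We show by induction that $V_k^S\ge\sigma(V_k)-k\psi(\beta)/\beta$. Equality holds for $k=0$. If the bound holds for $k-1$, then (6) and the monotonicity of $B$ give

$$BV_{k-1}^S\ge\sigma(BV_{k-1})-k\psi(\beta)/\beta. \tag{7}$$

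By (3), both $\sigma(BV_{k-1})$ and $V_0^S=\sigma(V_0)$ are at least $\sigma(V_k)$, which completes the induction. Finally, apply (7) with $k=T$ and use $\sigma(X)_i\ge\min_jX_i^j-(\ln|S|)/\beta$. ■

Optimizing $\beta$ shows that committing in advance to the best of $m$ endpoints costs at most $\sqrt{T\ln m/2}$. This relies on the network structure, since the traveler can always overrule an unfavorable draw by taking another arc. In a general Markov decision process, there may be no way to guarantee an endpoint at all.

## 3 Detecting unbounded instances

A negative recurrent class saves an amount linear in $T$, while the price of commitment grows only like $\sqrt T$. To obtain the best constant, we relate $\psi$ to $I$. Direct maximization gives

$$\beta p+\ln(1-p+pe^{-\beta})=\max_q\{\beta(p-q)-\mathrm{KL}(q\,\|\,p)\},$$

with the maximum attained at some $q\le p$. Hence $\psi(\beta)=\max_{0\le x<1}\{\beta x-I(x)\}$. The function $I$ is convex because KL is jointly convex, it is finite on $[0,1)$, and $I(0)=0$. For $0<\varepsilon<1$, it therefore has a subgradient $\beta\ge I(\varepsilon)/\varepsilon>0$ at $\varepsilon$. For this $\beta$,

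$$\psi(\beta)=\beta\varepsilon-I(\varepsilon). \tag{8}$$

**Proposition 4.** *The trip test with horizon $T$ detects an $\varepsilon$-unbounded instance with at most $n$ nodes if either of the following holds:*

*(a) $T\,I(\varepsilon)>\ln m$, where $m\le n$ is the largest number of nodes within $T$ arcs of any one node;*

*(b) $T\ge10\,\varepsilon^{-2}\ln(1+\varepsilon n)$.*

*Proof.* Choose $K$ with $g_K=g$, a policy $\pi$ attaining the minima in (4), and a recurrent class $\mathcal C\subseteq K$ of $\pi$. Set $H=0$ outside $K$ and add $H_j-H_i$ to the cost of every arc $(i,j)$. This changes neither the range of any arc nor the length of any cycle of trips. At every node of $\mathcal C$, the arc chosen by $\pi$ now has expected cost $g\le-\varepsilon$.

It suffices to find, for each $i\in\mathcal C$, some $j\in\mathcal C$ with $D_T(i,j)<0$. Following these choices must eventually close a negative cycle, which may be a loop.

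(a) Let $S$ consist of the nodes of $\mathcal C$ within $T$ arcs of $i$. Following $\pi$ for $T$ steps shows that $D_T(i,S)\le-\varepsilon T$. By Proposition 3 and (8),

$$\min_{j\in S}D_T(i,j)\le\frac{\ln m-T\,I(\varepsilon)}{\beta}<0.$$

(b) Here we reduce the number of endpoints first. At a node $i\in\mathcal C$, the cost of the cheapest arc into $K$ has range at most 1 and a negative mean, so it never exceeds 1. An arc that $\pi$ uses in some node-state consequently costs at most 2 in every node-state.

The arcs used by $\pi$ make $\mathcal C$ strongly connected, so they contain a spanning tree directed toward a root. Let $\kappa=\lceil1/\varepsilon\rceil$ and group the nodes by their depth modulo $\kappa$. Let $S$ consist of the root and the smallest of the $\kappa$ groups. Writing $\Lambda=\ln(1+\varepsilon n)$, we have $\ln|S|\le\Lambda$. Every node of $\mathcal C$ reaches $S$ along the tree in at most $\rho$ arcs, where

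$$\rho=\min\{\kappa-1,\,n-1\}\le\frac{\min\{1,\varepsilon n\}}{\varepsilon}\le\frac{\Lambda}{\varepsilon\ln2}<T.$$

Following $\pi$ for $T-\rho$ steps and then following the tree gives

$$D_T(i,S)\le-\varepsilon(T-\rho)+2\rho\le-\varepsilon T+3\rho.$$

Proposition 3 with $\beta=4\varepsilon$ and $\psi(\beta)\le\beta^2/8$ now yields

$$\min_{j\in S}D_T(i,j)\le-\frac{\varepsilon T}2+\left(\frac3{\ln2}+\frac14\right)\frac\Lambda\varepsilon<0.\qquad■$$

Together with Proposition 2, this shows that an instance is unbounded if and only if the lengths $D_T$ have a negative cycle for some $T$. It also gives

$$r^*(n,\varepsilon)\le T^*(n,\varepsilon)\le\left\lfloor\frac{\ln n}{I(\varepsilon)}\right\rfloor+1. \tag{9}$$

Boyles and Rambha [3] observed that value iteration has difficulty telling slow convergence from unboundedness. The trip test settles this up to a margin $\varepsilon$ without solving any linear system. One runs $T$ steps of (3) for each endpoint, all of which can be done in parallel, and then makes one deterministic negative cycle search. The outcome certifies either $g<0$ or $g>-\varepsilon$. If neighborhoods grow at most polynomially with their radius, as in a grid, part (a) shows that a horizon $O(\varepsilon^{-2}\log(2/\varepsilon))$ suffices regardless of $n$.

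## 4 Constructing hard instances

Both of our constructions are built on the *wrapped butterfly* $W(M,h)$, for integers $M,h\ge2$. Its $(h+1)M^{h+1}$ vertices are the pairs $(s,x)$, where $s\in\mathbb Z_{h+1}$ and $x$ is a word of length $h+1$ over $M$ letters, indexed by $\mathbb Z_{h+1}$. For each letter $e$, an arc labeled $e$ leads from $(s,x)$ to $(s+1,x')$, where $x'$ is $x$ with $x_s$ replaced by $e$. We use the following property.

> **(U)** Between any two vertices, there is at most one walk with at most $h$ arcs, counting the empty walk.

Indeed, the first coordinates of the endpoints determine the length of such a walk. Each of its arcs overwrites a different position, so the labels can be read from the final word.

### 4.1 Arbitrary cycle tests

An *$\varepsilon$-gadget* is an acyclic OSP network with one entry and $M\ge2$ exits. Every node lies on a path from the entry to an exit, and all such paths have the same number $\ell$ of arcs. We require two further properties.

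- **(G1)** For each exit $e$, every strategy that leads from the entry to $e$ with probability one has nonnegative expected cost.
- **(G2)** Some policy that is free to choose its exit has expected cost at most $-\varepsilon\ell$.

**Proposition 5.** *Suppose an $\varepsilon$-gadget has $w$ nodes other than its exits. For every $h\ge2$, there is an $\varepsilon$-unbounded instance with $1+w(h+1)M^{h+1}$ nodes that no sound cycle test of radius at most $(h-1)\ell$ detects.*

*Proof.* Place a copy of the gadget at each vertex of $W(M,h)$. Identify exit $e$ of each copy with the entry of the copy at the head of the arc labeled $e$. Add a destination $v$ with no outgoing arcs, and a zero-cost arc from each entry to $v$. Call this instance $G$. Using the policy of (G2) in every copy shows that $G$ is $\varepsilon$-unbounded.

Consider any closed walk in $G$. It crosses a cyclic sequence of $k$ copies, counted with repetition, and leaves them by exits $e_1,\dots,e_k$. Here $k$ is a positive multiple of $h+1$.

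Build a second instance $G'$ from a ring of $k$ new copies, identifying exit $e_a$ of copy $a$ with the entry of copy $a+1$ modulo $k$. To each remaining exit, attach a complete $M$-ary tree of new copies with $h$ levels. Join all entries, and the exits at the bottoms of the trees, to a destination by zero-cost arcs. The given walk lifts to a closed walk around the ring.

The instance $G'$ is bounded. No path returns from a tree or from the destination, so a recurrent class must lie in the ring. Its policy must then leave copy $a$ by exit $e_a$ with probability one. By (G1), every crossing has nonnegative expected cost, and so the class has nonnegative average cost.

A view of radius at most $(h-1)\ell$ from a node of some copy meets only the destination and copies at most $h$ levels ahead. In $G$, these copies form a complete $M$-ary tree by (U). In $G'$, they form the same tree, because $k\ge h+1$. The given walk and its lift therefore have identical sequences of marked views. A sound test cannot flag the lift, and hence does not flag the given walk. ■

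It remains to find gadgets that are long compared with the logarithm of their number of exits.

**Proposition 6.** *Equation (1) holds for every fixed $0<\varepsilon<1$.*

*Proof.* The upper bound is (9). For a fixed gadget, Proposition 5 can be applied with $h=(1+o(1))\ln n/\ln M$, so

$$\liminf_{n\to\infty}\frac{r^*(n,\varepsilon)}{\ln n}\ge\frac{\ell}{\ln M}. \tag{10}$$

Fix $\delta>0$. By continuity, there are $p\in(\varepsilon,1)$ and $q\in(0,p-\varepsilon)$ with $\mathrm{KL}(q\,\|\,p)\le I(\varepsilon)+\delta$. For a large integer $k$, set

$$\ell=k+1,\qquad M=\left\lceil e^{k(I(\varepsilon)+3\delta)}\right\rceil.$$

The gadget has nodes $(a,s)$ with $0\le a\le k$ and $s\in\{0,\dots,a\}^M$, and its entry is $(0,\mathbf 0)$.

- For $a<k$, an arc leads from $(a,s)$ to $(a+1,s+y)$ for each $y\in\{0,1\}^M$. The node-state is a vector $X$ of $M$ independent Bernoulli$(p)$ variables. Arc $y$ costs 0 if $y=X$, and 1 otherwise.
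- From $(k,s)$, an arc of deterministic cost $s_e-pk$ leads to each exit $e$.

At each of the first $k$ steps, the cost paid plus $y_e$ is at least $X_e$. The total cost of reaching exit $e$ is thus at least the sum of the $k$ observed values of $X_e$, minus $pk$. This has mean zero, which proves (G1).

For (G2), always choose $y=X$, and then take the cheapest exit. The cost is $\min_es_e-pk$, where the $s_e$ are independent Binomial$(k,p)$ variables. By Stirling's formula, for large $k$,

$$\Pr(s_e\le qk)\ge e^{-k(\mathrm{KL}(q\|p)+\delta)}\ge e^{-k(I(\varepsilon)+2\delta)}.$$

Hence $\Pr(\min_es_e>qk)\le\exp(-e^{\delta k})$. The expected cost is at most $-(p-q)k+o(k)$, which is at most $-\varepsilon\ell$ for large $k$.

Letting $k\to\infty$ and then $\delta\to0$ in (10) completes the proof. ■

This gadget has large, correlated forward stars. The next result shows that neither feature affects the order of growth.

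**Proposition 7.** *Let $\varepsilon\le1/15$ and $n\ge\varepsilon^{-8}$. There is an $\varepsilon$-unbounded instance with at most $n$ nodes that no sound cycle test of radius at most $(\log_2n)/(1600\varepsilon^2)$ detects. Each node has at most two outgoing arcs besides an arc to the destination. At most one of them is random, and it takes two equally likely values.*

*Proof.* Let $k=\lfloor1/(200\varepsilon^2)\rfloor\ge1$ and $\ell=k+1$. The gadget has nodes $(a,s)$ with $|s|\le a\le k$ and $s\equiv a\pmod 2$, entry $(0,0)$, and two exits $e=\pm1$.

- For $a<k$, the arc to $(a+1,s+1)$ costs $1/4-X/2$, where $X=\pm1$ with equal probability. The arc to $(a+1,s-1)$ costs $1/4$.
- From $(k,s)$, the arc to exit $e$ costs $es/4$.

If a step changes $s$ by $y$, then its cost plus $ey/4$ is at least $(e-1)X/4$, as one checks for $y,e\in\{\pm1\}$. Summing over the steps proves (G1).

For (G2), choose $y=X$ at each step, which has expected cost zero, and then take the cheaper exit. The final $s$ is a sum of $k$ independent signs, so Hölder's inequality gives $\mathbb E|s|\ge(\mathbb Es^2)^{3/2}/(\mathbb Es^4)^{1/2}\ge\sqrt{k/3}$. The expected saving per arc is at least

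$$\frac{\sqrt{k/3}}{4(k+1)}\ge\frac1{\sqrt{192k}}\ge\varepsilon.$$

The gadget has $w\le(k+1)^2\le\varepsilon^{-4}\le\sqrt n$. Take $h+1=\lfloor(\log_2n)/4\rfloor$. Then $(h+1)2^{h+1}\le4^{h+1}/2\le\sqrt n/2$, so the instance of Proposition 5 has at most $n$ nodes. Since $\log_2n>24$, we also have $h-1\ge(\log_2n)/8$. Finally, $\ell\ge1/(200\varepsilon^2)$. ■

### 4.2 The trip test

The preceding gadgets use a new set of nodes for every step, which is wasteful when $\varepsilon$ is small compared with a power of $1/n$. To cover all margins, we replace them with paths on which the traveler moves back and forth. Together with Proposition 4(b), the following result proves (2).

**Proposition 8.** *Let $n\ge320$ and $\varepsilon\le1/48$. There is an $\varepsilon$-unbounded instance with at most $n$ nodes that the trip test does not detect at any horizon*

$$T\le10^{-6}\,\varepsilon^{-2}\ln(1+\varepsilon n).$$

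*Its arcs are independent, each takes at most two values, and each node has at most four outgoing arcs.*

*Proof.* Let $h\ge4$ and $1\le\ell\le1/(48\varepsilon)$ be integers, to be fixed at the end, and put $\alpha=48\varepsilon\ell\le1$. Denote the two successors of a vertex $u$ of $W(2,h)$ by $u^+$ and $u^-$. The nodes are the pairs $(u,y)$ with integer $|y|<\ell$, and $(u,\pm\ell)$ stands for $(u^\pm,0)$. Three independent arcs leave $(u,y)$:

- the arc to $(u,y+1)$ costs $0$ with probability $\alpha/2$, and 1 otherwise;
- the arc to $(u,y-1)$ costs $1/3$ with probability $\alpha/(2-\alpha)$, and 1 otherwise;
- a self-loop costs $2/3$.

These arcs are the cheapest with probabilities $\alpha/2$, $\alpha/2$, and $1-\alpha$, respectively. The cheapest arc always wins by at least $1/3$. Subtract a common constant from all costs so that the cheapest of the three has expected cost $-\varepsilon$. Always taking it shows that $g\le-\varepsilon$. Join each $(u,0)$ to a destination with no outgoing arcs. Trips between the other nodes never use these last arcs, so we ignore them.

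We will show that every $T$-trip between these nodes has nonnegative expected cost if

$$T\le\frac{h\ell}{576\,\varepsilon}. \tag{11}$$

Fix the endpoint $j=(w,z)$. Let $\Delta(u)$ be the smaller of $h$ and the distance from $u$ to $w$ in $W(2,h)$. Along an arc, $\Delta$ decreases by at most 1. By (U), both successors of $w$ have $\Delta=h$. Also by (U), if $1\le\Delta(u)\le h-1$, then one successor $u^s$, with $s\in\{+,-\}$, has $\Delta(u^s)=\Delta(u)-1$ and the other has $\Delta=h$. For $|y|\le\ell$, define

$$f_u(y)=\begin{cases}(y-z)^2&\text{if }\Delta(u)=0,\\(\Delta(u)-1)\ell^2+(y-s\ell)^2&\text{if }1\le\Delta(u)\le h-3,\\\Delta(u)\ell^2-y^2&\text{if }\Delta(u)\ge h-2.\end{cases}$$

Set $F(u,y)=f_u(y)$ for $|y|<\ell$. Call a node *near* in the first two cases and *far* in the third. Then $F\ge0$ and $F(j)=0$. At far nodes, $F\ge(h-3)\ell^2\ge h\ell^2/4$.

We have $F(u,0)\ge\Delta(u)\ell^2$ for all $u$, and this implies

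$$F(u^\pm,0)\ge f_u(\pm\ell). \tag{12}$$

Indeed, in the first case $f_u(\pm\ell)\le4\ell^2\le h\ell^2$. In the second, $f_u(s\ell)=(\Delta(u)-1)\ell^2$ and $f_u(-s\ell)=(\Delta(u)+3)\ell^2\le h\ell^2$. In the third, $f_u(\pm\ell)=(\Delta(u)-1)\ell^2$.

Let $b_0=1/(24\ell)$, so that $b_0\alpha=2\varepsilon$. Any three consecutive values of $f_u$ differ by at most $8\ell$. Hence, for $0\le b\le b_0$, the cheapest arc remains a minimizer when $bf_u$, evaluated at the head of each arc, is added to its cost. The second difference of $f_u$ is $2$ at near nodes and $-2$ at far nodes. Using (12), any way of choosing the next node $x'$ from a node $x$ therefore satisfies

$$\mathbb E\left[c_{xx'}+bF(x')-bF(x)\right]\ge\begin{cases}-\varepsilon+b\alpha&\text{if }x\text{ is near},\\-\varepsilon-b\alpha&\text{if }x\text{ is far}.\end{cases} \tag{13}$$

The right side is zero at near nodes when $b=b_0/2$. It is at least $-3\varepsilon$ at all nodes when $b=b_0$.

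Now split a $T$-trip to $j$ at the first far node it visits, or at its end if it visits none. Let $x^*$ be the node at the split, and let $P$ be the probability that $x^*$ is far. Applying (13) with $b=b_0/2$, the first part has expected cost at least $-(b_0/2)\,\mathbb EF(x^*)$. The second part is empty unless $x^*$ is far, and it ends where $F=0$. Applying (13) with $b=b_0$, its expected cost is at least $b_0\,\mathbb EF(x^*)-3\varepsilon TP$. The whole trip therefore has expected cost at least

$$\frac{b_0}2\,\mathbb EF(x^*)-3\varepsilon TP\ge P\left(\frac{h\ell}{192}-3\varepsilon T\right),$$

which is nonnegative under (11).

It remains to choose the parameters. The network has at most $(h+1)2^{h+2}\ell$ nodes. Take

$$\ell=\left\lfloor\min\left\{\frac1{48\varepsilon},\frac n{320}\right\}\right\rfloor\ge\frac{\min\{1,\varepsilon n\}}{640\,\varepsilon},$$

and let $h$ be the largest integer with $(h+1)2^{h+2}\ell\le n$. Then $\ell\ge1$ and $h\ge4$.

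If $\varepsilon n\le1$, then $h\ell\ge n/160\ge\ln(1+\varepsilon n)/(160\varepsilon)$. If $\varepsilon n>1$, maximality of $h$ gives

$$e^{2h}\ge(h+2)2^{h+3}>n/\ell\ge48\varepsilon n\ge1+\varepsilon n.$$

In both cases $h\ell\ge\ln(1+\varepsilon n)/(1280\varepsilon)$. Since $576\cdot1280<10^6$, the result follows from (11). ■

## 5 Conclusion

This note determined how far the negative cycle criterion extends to the online shortest path problem with reset. For arcs whose costs have range at most one, every $\varepsilon$-unbounded instance contains a negative cycle of adaptive trips, each with at most $\lfloor\ln n/I(\varepsilon)\rfloor+1$ arcs. For fixed $\varepsilon$ and growing $n$, no sound cycle test improves on this radius, even in the leading constant. For the trip test itself, the required horizon is $\Theta(\varepsilon^{-2}\log(1+\varepsilon n))$ for all large $n$ and small $\varepsilon$, passing from order $\varepsilon^{-2}\log n$ at moderate margins to order $n/\varepsilon$ at margins below $1/n$.

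These lower bounds concern the information available around a cycle, and do not bound the running time of algorithms that treat the network as a whole. Two questions remain open. For independent arcs, we have determined the radius only up to a constant factor, and the leading constant may be smaller than $1/I(\varepsilon)$. In addition, our lower bounds for arbitrary cycle tests need $n$ to be large compared with $1/\varepsilon$. Since a view of radius $n$ shows a whole strongly connected component, $r^*$ is much smaller than $T^*$ at very small margins, and we do not know where the two begin to differ.

## References

[1] D. Angluin, Local and global properties in networks of processors, Proc 12th ACM Symp Theory of Computing, 1980, pp. 82–93.

[2] D.P. Bertsekas, Dynamic programming and optimal control, Vol. II, 3rd edition, Athena Scientific, 2007.

[3] S.D. Boyles and T. Rambha, A note on detecting unbounded instances of the online shortest path problem, Networks 67 (2016), 270–276.

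[4] N. Cesa-Bianchi and G. Lugosi, Prediction, learning, and games, Cambridge University Press, 2006.

[5] O. Etesami, S. Mahloujifar, and M. Mahmoody, Computational concentration of measure: Optimal bounds, reductions, and more, arXiv:1907.05401, 2019.

[6] A.A. Fedotov, P. Harremoës, and F. Topsøe, Refinements of Pinsker's inequality, IEEE Trans Inform Theory 49 (2003), 1491–1498.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, J Amer Statist Assoc 58 (1963), 13–30.

[8] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans Inform Theory 32 (1986), 445–446.

[9] J.S. Provan, A polynomial-time algorithm to find shortest paths with recourse, Networks 41 (2003), 115–125.

[10] S.T. Waller and A.K. Ziliaskopoulos, On the online shortest path problem with limited arc cost dependencies, Networks 40 (2002), 216–227.
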